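\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Statistical Cost of Gradient Masked Averaging\\ on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient masked averaging (GMA) shrinks the coordinates of a federated update on which the clients' signs disagree, with the aim of improving generalization. We study its worst-case excess risk for convex, 1-Lipschitz, 1-smooth losses in unrestricted dimension, with a minimizer in the unit ball. Each of $N$ fully participating clients holds $s$ i.i.d.\ samples and runs whole epochs of plain gradient steps. Unmasked averaging then achieves $O((Ns)^{-1/2})$, and a client training alone achieves $O(s^{-1/2})$. We prove that optimally tuned GMA achieves only $\Theta(1/\log s)$ when the local step sizes of a round sum to at most one and the server step size is at most two. This holds for every fixed threshold and every $N$ for which the mask is nontrivial. Accuracy $\varepsilon$ thus costs $\exp(\Theta(1/\varepsilon))$ samples per client, however many clients join. Longer local training helps only partly. Over all fixed tunings with local step size at most one and server step size at most two, the best rate is $s^{-1/3}$ up to a factor $\log^{2/3}s$, which is still worse than training alone. Our lower bounds also hold for the binary AND-mask.
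\end{abstract}

\section{Introduction}

In federated learning, clients train a shared model by sending updates to a server, which usually averages them \citep{mcmahan}. The statistical reason to take part is that $N$ clients with $s$ samples each should learn about as well as one client with $Ns$ samples.

\citet{tenison} propose gradient masked averaging (GMA) as a replacement for the average. The server counts the signs of the client updates in each coordinate and scales down the coordinates where the vote is close. The motivation is generalization: a direction on which clients agree should reflect shared structure rather than one client's data. They report gains in test accuracy, and prove convergence of the training objective for an idealized mask that is independent of the gradients. They give no bound on the test risk. We ask how good such a bound can be for the actual mask.

We work in a setting where averaging is statistically optimal: the losses are smooth and convex, and all clients sample from the same distribution. Here the mask looks harmless. At any fixed point the client gradients differ by $O(s^{-1/2})$, so masking changes their average by $O(s^{-1/2})$. However, the model is not a fixed point. The mask moves it in a data-dependent direction. This can increase the disagreement between clients, and more disagreement lets the mask move the model further. We show that this loop can double the displacement in constant time, and that it cannot grow faster than exponentially. GMA can therefore overfit after training time of order $\log s$, and before that time its optimization error is still of order $1/\log s$.

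\textbf{Contributions.} We consider convex, 1-Lipschitz, 1-smooth losses with a minimizer in the unit ball, full participation, whole local epochs without momentum, and a nontrivial mask with fixed threshold. Let $h=K\eta_l$ be the number of local steps times the local step size. Suppose that $\eta_l\le1$ and that the server step size is at most $2$. All rates are worst-case over the dimension and uniform in $N$.
\begin{itemize}
\item For $h\le s^{1/4}$, the excess risk of optimally tuned GMA is $\Theta\big(1/(\max\{1,h\}\log s)\big)$. This includes the range $h\le1/8$ analyzed by \citet{tenison}. One problem gives the lower bound for all step size schedules within a given budget, all stopping times and all averages of iterates, even when these are chosen from the data.
\item For every fixed choice of $K$ and $\eta_l$, the worst-case excess risk of the iterates is $\Omega(s^{-1/3}\log^{-2/3}s)$, and $O(s^{-1/3})$ is attainable. So no such tuning lets a federation that uses GMA match the $O(s^{-1/2})$ guarantee of a single member.
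\end{itemize}

\section{Related Work}

\textbf{Gradient Agreement.} \citet{chatterjee} argues that directions shared by many examples generalize, and that suppressing the others reduces overfitting. The AND-mask of \citet{parascandolo} removes coordinates without enough sign agreement, and \citet{shahtalebi} also use magnitudes. GMA is a soft version of the AND-mask that acts on multi-step client updates. We know of no earlier lower bound on the population risk of these masks for i.i.d.\ convex problems.

\textbf{Generalization in Convex Optimization.} Gradient descent on smooth convex losses is stable and generalizes in every dimension \citep{hardt}. Empirical risk minimizers can overfit \citep{shalev,feldman,burla}, and so can gradient descent on nonsmooth losses \citep{amir,ssk,livni}. We borrow two devices from this literature. One is a large family of nearly orthogonal directions, among which one is penalized only by unseen samples \citep{feldman}. The other is to write the training set into the iterate and read it back with a maximum of affine functions \citep{ssk}. We smooth these maxima by infimal convolution, as in \citet{guzman}. With smooth losses and plain averaging, stability keeps the decoded signal too small to matter. What is new here is a way to recover the partition into clients from sign counts, and to amplify the signal through the mask.

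The closest result for smooth losses is that of \citet{svk}, who show that sharpness-aware methods can overfit. Their lower bounds vanish as the perturbation radius tends to zero. Our bounds hold at every nontrivial threshold and every stopping time.

\textbf{Nonlinear Aggregation.} \citet{boudou25} give tight stability bounds for robust aggregation with misbehaving workers, and derive generalization gaps from them. \citet{boudou26} study how non-affine aggregation destroys monotonicity of the gradient field. Our clients are honest and identically distributed, and we bound the excess risk under the best tuning.

\section{Methods}

\subsection{Federated Aggregation}

A \emph{problem} consists of a dimension $d$, a distribution $\mathcal D$ and a loss $\ell(w;z)$ with $w\in\R^d$. We write $F(w)=\E_{z\sim\mathcal D}\,\ell(w;z)$ for the population risk and $\Ex(w)=F(w)-\min F$ for the excess risk. Each of $N$ clients holds $s\ge2$ samples, all drawn independently from $\mathcal D$. The empirical risk of client $n$ is $F_n$.

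Training starts at $w_0=0$. In round $t$, client $n$ starts from $w_t$, takes $K$ gradient steps of size $\eta_l$, and returns its displacement $\Delta_t^n$. FedAVG sets $w_{t+1}=w_t+\eta_g\Delta_t$, where $\Delta_t=\frac1N\sum_n\Delta_t^n$. The \emph{training time} $\Sigma_t$ is the sum of $\eta_gK\eta_l$ over the rounds before $t$.

\subsection{Gradient Masked Aggregation}

Given a function $\phi:[0,1]\to[0,1]$, masked aggregation is
\begin{equation}\label{eq:gma}
w_{t+1}=w_t+\eta_g\,m_t\odot\Delta_t,\qquad [m_t]_j=\phi(A_j),\qquad A_j=\Big|\frac1N\sum_{n=1}^N\operatorname{sign}[\Delta_t^n]_j\Big| .
\end{equation}
For a threshold $\tau\in(0,1]$, GMA takes $\phi(A)=1$ if $A\ge\tau$ and $\phi(A)=A$ otherwise. The AND-mask takes $\phi(A)=0$ below the threshold.

\section{Method Analysis}

The following assumptions hold throughout. A function is $L$-smooth if its gradient is $L$-Lipschitz.

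\begin{assumption}[Smooth convex problem]\label{as:loss}
Each $\ell(\cdot;z)$ is convex, 1-Lipschitz and 1-smooth, and $F$ has a minimizer of norm at most $1$.
\end{assumption}

\begin{assumption}[Whole epochs]
All clients take part in every round. The $K$ minibatches of a client have equal size, and together they use each of its samples equally often. Full local batches are a special case.
\end{assumption}

\begin{assumption}[Nontrivial mask]\label{as:mask}
We have $\phi(1)=1$, and $\phi(A)\le1/2$ for $A<\bar\tau:=\min\{\tau,1/2\}$. Moreover $N\ge2$, and $\tau>1/N$ if $N$ is odd.
\end{assumption}

GMA and the AND-mask satisfy the conditions on $\phi$. If $N$ is odd and $\tau\le1/N$, both masks equal $1$ unless some client's coordinate is exactly zero. Under Assumption~\ref{as:mask}, a vote of $\lfloor N/2\rfloor$ against $\lceil N/2\rceil$ has agreement below $\bar\tau$. Hence
\[
\pi:=\Pr\big(|2B/N-1|<\bar\tau\big),\qquad B\sim\mathrm{Binomial}(N,1/2),
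\]
is positive. It tends to $1$ as $N\to\infty$, so it is bounded below by a positive constant that depends only on $\tau$. For $N=10$ and $\tau=0.4$, as in many experiments of \citet{tenison}, $\pi>0.65$. Below, $c$ and $C$ are positive absolute constants.

\subsection{Upper Bounds}

The soft mask cannot move the update much further than the clients differ from one another.

\begin{lemma}[Masking error]\label{lem:error}
For GMA and every $v\in\R^d$, we have $\|m_t\odot\Delta_t-v\|^2\le\frac9N\sum_n\|\Delta_t^n-v\|^2$.
\end{lemma}

\begin{proof}
Fix $j$ and let $r^2=\frac1N\sum_n([\Delta^n_t]_j-v_j)^2$. Let $q$ be the fraction of clients with $[\Delta_t^n]_jv_j\le0$. Then $qv_j^2\le r^2$ and $\phi(A_j)\ge A_j\ge1-2q$. Therefore
\[
|\phi(A_j)[\Delta_t]_j-v_j|\le|[\Delta_t]_j-v_j|+2q|v_j|\le3r.\qedhere
\]
\end{proof}

We use three standard facts about a convex 1-smooth function $G$ and a step size $\eta\le1$. The map $w\mapsto w-\eta\nabla G(w)$ is nonexpansive. After $k$ steps from the origin, $G(w_k)-G(v)\le\|v\|^2/(2\eta k)$ for every $v$. Finally, $\|\nabla G\|^2\le2(G-\inf G)$. Part (a) below is the stability argument of \citet{hardt}, included for comparison.

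\begin{proposition}[Achievable risk]\label{prop:upper}
Use full local batches and $\eta_g=1$.
\begin{enumerate}
\item[(a)] For any $N\ge1$, unmasked FedAVG with $K=\eta_l=1$ and $T=\lceil\sqrt{Ns}/2\rceil$ has $\E\,\Ex(w_T)\le4/\sqrt{Ns}$.
\item[(b)] Let $\eta_l\le1$, $h=K\eta_l$, $h_-=\min\{h,1\}$ and $h_+=\max\{h,1\}$. For every $T\ge1$, GMA has
\[
\E\,\Ex(w_T)\le\frac1{hT}+\frac{h_+^2\,e^{12h_-T}}{s}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The method is gradient descent on the pooled sample. By nonexpansiveness, replacing one sample moves $w_T$ by at most $2T/(Ns)$, which bounds the expected generalization gap. The optimization error relative to a population minimizer in the unit ball is at most $1/(2T)$. Add the two.

(b) Let $u_t$ be the result of $Kt$ steps of size $\eta_l$ on $F$, and let $e_t^2=\E\|w_t-u_t\|^2$. Let $Y_n$ be $\eta_l$ times the sum of $\|\nabla F_n-\nabla F\|$ over the $K$ points at which this reference run evaluates gradients in round $t$. These points are deterministic, so $(\E Y_n^2)^{1/2}\le h/\sqrt s$.

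By nonexpansiveness, each local iterate of client $n$ is within $\|w_t-u_t\|+Y_n$ of its reference point. Comparing endpoints bounds $\|\Delta_t^n-(u_{t+1}-u_t)\|$ by $2\|w_t-u_t\|+Y_n$. Comparing gradients bounds it by $h(\|w_t-u_t\|+Y_n)+Y_n$. So it is at most $2h_-\|w_t-u_t\|+2Y_n$. Lemma~\ref{lem:error} and $h=h_-h_+$ now give
\[
e_{t+1}\le e_t+6h_-\big(e_t+h_+/\sqrt s\big),\qquad\text{and so}\qquad e_T\le h_+e^{6h_-T}/\sqrt s .
\]
By smoothness, $\Ex(w_T)\le\Ex(u_T)+\frac12\|\nabla F(u_T)\|^2+\|w_T-u_T\|^2\le2\Ex(u_T)+\|w_T-u_T\|^2$. Finally, $\Ex(u_T)\le1/(2hT)$.
\end{proof}

\subsection{Overfitting Through the Mask}

We now show that exponential growth in Proposition~\ref{prop:upper}(b) cannot be avoided. The construction needs three lemmas. Let $\psi_\gamma$ be the one-sided Huber function, defined by $\psi_\gamma(0)=0$ and $\psi_\gamma'(x)=\min\{\gamma,\max\{x,0\}\}$. Given finitely many affine \emph{pieces} $L_i(w)=\ip{g_i}{w}-c_i$ with $g_i\ne0$, their \emph{switch} is
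\[
H(w)=\min_v\Big\{\max\{0,\max_iL_i(v)\}+\tfrac12\|w-v\|^2\Big\}.
\]

\begin{lemma}[Switch]\label{lem:switch}
The function $H$ is nonnegative, convex, 1-smooth and $\max_i\|g_i\|$-Lipschitz. It depends only on the projection of $w$ onto the span of the $g_i$. Moreover:
\begin{enumerate}
\item[(a)] $H(w)\ge\psi_{\|g_i\|}(L_i(w)/\|g_i\|)$ for every $i$.
\item[(b)] If all pieces are nonpositive at $w$, then $H(w)=0$ and $\nabla H(w)=0$.
\item[(c)] If all pieces are at most $\max\{0,L_i\}$ on the segment $[w-g_i,w]$, then $\nabla H(w)=\lambda g_i$, where $\lambda$ is $L_i(w)/\|g_i\|^2$ clipped to $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The opening claims are standard properties of a Moreau envelope, as is the identity $\nabla H(w)=w-v$ for the minimizing $v$. With the single piece $L_i$, the minimizer is $w-\lambda g_i$ and the minimum is the right side of (a). Adding pieces can only increase the objective, which proves (a). In case (c) the objective does not increase at $w-\lambda g_i$, so this point remains the minimizer. In case (b) the minimizer is $w$.
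\end{proof}

Let $M=100(Ns)^2$ and $Z=\{1,\dots,M\}\times\{0,1\}$. Let $\cS$ be the set of unordered families $S=\{S_1,\dots,S_N\}$ of disjoint $s$-element subsets of $Z$. These are the possible datasets together with their division into clients. We fix a numbering of the parts of each family; this is harmless because \eqref{eq:gma} is symmetric in the clients. Note that $\log|\cS|\le Ns\log(2M)$.

\begin{lemma}[Codewords]\label{lem:code}
For $\rho\in[0,1]$ there are a dimension $D$ and vectors $p_S,q_S\in\R^D$, $S\in\cS$, with the following properties. Put $u=\mathbf 1/\sqrt D$.
\begin{enumerate}
\item[(a)] The vector $u$, the span of all $p_S$ and the span of all $q_S$ are mutually orthogonal.
\item[(b)] For each $S$, the coordinates split into classes $\circ,+,-$ of sizes $D/2,D/4,D/4$. On these classes the entries of $\sqrt D(p_S,q_S)$ are $(1,0)$, $(-1,1)$ and $(-1,-1)$, respectively.
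\item[(c)] If $S'\ne S$ and $x\in V_S:=\operatorname{span}(u,p_S,q_S)$, then $|\ip{p_{S'}}x|\le\rho\|x\|$ and $|\ip{q_{S'}}x|\le\rho\|x\|$.
\end{enumerate}
If $\rho>0$, one can take $D=O(\rho^{-4}\log^2|\cS|)$.
\end{lemma}

\begin{proof}
Take $\chi_S\in\{\pm1\}^{D'}$ with $|\ip{\chi_S}{\chi_{S'}}|\le\rho D'$ for $S\ne S'$. For $\rho>0$, random signs give $D'=O(\rho^{-2}\log|\cS|)$ by Hoeffding's inequality. For $\rho=0$, use rows of a Hadamard matrix. Index the coordinates by $(i,j,e,e')\in[D']^2\times\{\pm1\}^2$, and let the entries be
\[
\sqrt D\,p_S=e\chi_S(i),\qquad \sqrt D\,q_S=e'\chi_S(j)\,\mathbf 1[e\chi_S(i)=-1].
\]
Parity in $e$ and $e'$ gives (a) and (b). For $S\neq S'$ we have $|\ip{p_S}{p_{S'}}|\le\rho$ and $|\ip{q_S}{q_{S'}}|\le\rho/2$. Since $\|p_S\|^2=1$ and $\|q_S\|^2=1/2$, this gives (c).
\end{proof}

An average of linear losses does not reveal which client holds which sample. A masked average does, and it does so in directions along which no client moves.

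\begin{lemma}[The mask records the partition]\label{lem:enc}
There are a dimension $D_0$ polynomial in $Ns$, a map $\theta:Z\to\R^{D_0}$, and an orthogonal projection $\Pi$ with $\Pi\theta(z)=0$ for all $z$, such that the following holds. For each $S\in\cS$, the means of $\theta$ over $S_1,\dots,S_N$ have no zero coordinates. If $m_S$ is the mask computed from these $N$ vectors and $\theta_S$ is their average, then the vectors $e_S=\Pi(m_S\odot\theta_S)$ are nonzero and have pairwise different supports.
\end{lemma}

The proof is in Appendix~A.

\begin{proposition}[Masking overfits]\label{prop:main}
For every $h\ge1$ there is a problem, depending only on $N,s,\phi,\tau,h$, and an event of probability at least $0.99\pi$ on which the following holds. Consider any run of \eqref{eq:gma} with $K\eta_l\le h$ and $\eta_gK\eta_l\le h$ in each round. The parameters $K,\eta_l,\eta_g$ may change between rounds and may depend on the data. Then:
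\begin{enumerate}
\item[(i)] every convex combination $\bar w$ of iterates has $\Ex(\bar w)\ge c/(h\log s)$;
\item[(ii)] every iterate with $\Sigma_t\ge Ch\log s$ has $\Ex(w_t)\ge c$.
\end{enumerate}
If only iterates with $\Sigma_t\le\mathcal H$ are considered, for a given $\mathcal H\ge1$, the problem can be chosen with dimension polynomial in $N$, $s$ and $\mathcal H$.
\end{proposition}

The idea is as follows. A very weak term of the loss reads $S$ from $e_S$. Signs ignore magnitude, so this term controls the votes of clients whose gradient would otherwise vanish. The mask then creates a displacement along $p_S$ whose size does not shrink with $N$. A chain of $O(\log s)$ relays amplifies it. Each relay turns displacement in one block into disagreement in the next, and the mask turns that disagreement into a new displacement. The displacement in the last block is penalized only by unseen samples.

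\begin{proof}
\textbf{The distribution.} A sample is $z=(\iota,\xi)$. The label $\iota$ is uniform on $\{0,\dots,M\}$. The flag $\xi\in\{0,1\}$ is independent of it and has mean $\alpha=1-2^{-1/s}$. Call a client \emph{heavy} if it holds a sample with $\xi=1$, and \emph{light} otherwise. Each client is heavy with probability $1/2$.

The event in the statement is that all labels are distinct and nonzero, and that the number $N_+$ of heavy clients satisfies $|2N_+/N-1|<\bar\tau$. Its probability is at least $(1-(Ns)^2/M)\pi=0.99\pi$. On this event the data form some $S\in\cS$, and $1/4<N_+/N<3/4$.

\textbf{The loss.} Set
\[
a=\tfrac1{160},\qquad b=\tfrac65,\qquad\kappa=\tfrac a{800},\qquad\Lambda=2\cdot10^5,\qquad J=\lceil\log_2(160s)\rceil+1,
\]
\[
\gamma_k=\Gamma_k=\frac{2^{k-J}}{100J\Lambda}\ \ (1\le k\le J),\qquad\gamma_0=\frac{\gamma_1}a,\qquad\Gamma_0=s\gamma_0,\qquad R_k=20J\Lambda\Gamma_k .
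\]
Then $\Gamma_0\le\gamma_J$, $R_J=1/5$ and $\sum_{k=0}^JR_k^2<1/4$. Apply Lemma~\ref{lem:code} with $\rho=0$, or with $\rho=\gamma_1^2/(\mathcal H+2)$ if a horizon is given. The model is $w=(y,x^0,\dots,x^J)$, with $y\in\R^{D_0}$ and \emph{blocks} $x^k\in\R^D$. This gives the stated dimension.

Extend $\theta$ to the label $0$ by the value $-M\,\E[\theta(z)\mid\iota\ne0]$, so that $\E\theta(z)=0$. Rescale it so that $\|\theta(z)\|\le1/10$. Put $\hat e_S=e_S/\|e_S\|$. By Lemma~\ref{lem:enc}, the numbers
\[
\nu=\min_S\|e_S\|\le1,\qquad\nu'=\min_{S\ne S'}\ip{\hat e_S-\hat e_{S'}}{e_S}
\]
are positive. For each $S\in\cS$ define numbers $\epsilon_k^n$ as follows. Let $\epsilon_1^n$ be $1$ if $S_n$ is heavy and $0$ otherwise. For $k\ge2$, let $\epsilon_k^n=\epsilon^n$ be $+1$ for $\lfloor N/2\rfloor$ clients, $-1$ for another $\lfloor N/2\rfloor$ clients, and $0$ for the remaining client if $N$ is odd.

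Let $\beta>0$ be small, with $\beta\le\gamma_0/8$; it is fixed in Step~1. Let $\ell_0(w;z)$ be the sum of the following terms.
\begin{itemize}
\item The \emph{encoder} $-\ip{\theta(z)}y$.
\item The \emph{decoder}: the switch with a piece $\beta(\ip{\hat e_S}y-\nu)-\beta^2\ip{p_S}{x^0}$ for every $S\in\cS$.
\item The \emph{drives} $\xi\,\psi_{\Gamma_0}(R_0-\ip u{x^0})$ and $\psi_{\Gamma_k}(R_k-\ip u{x^k})$ for $1\le k\le J$.
\item \emph{Relay} $k$, for $1\le k\le J$: the switch with a piece
\begin{equation}\label{eq:relay}
a\gamma_{k-1}\ip{p_S}{x^{k-1}}+b\gamma_k\epsilon_k^n\ip{q_S}{x^k}-\gamma_{k-1}^2
\end{equation}
for every $S$ that has a part $S_n$ containing $z$. For $k=1$, the piece is included only if $S_n$ is heavy.
\end{itemize}
The \emph{penalty} $\ell_1(w;z)$ is the switch with a piece $\kappa(\ip{p_S}{x^J}-\kappa)$ for every $S$ that has no part containing $z$. The loss is
\[
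\ell=\frac{\ell_0}{2h}+\ell_1 .
\]

The gradient $g$ of a piece \eqref{eq:relay} satisfies $\|g\|^2\le(a^2+2b^2)\gamma_{k-1}^2\le3\gamma_{k-1}^2$. Summing the slopes of all terms shows that $\ell_0$ and $\ell$ are $\frac14$-Lipschitz. The drives, the relays and the penalty depend on mutually orthogonal subspaces, and the decoder does not involve $x^J$. Thus $\ell_0$ is 2-smooth and $\ell$ is 1-smooth. The encoder has mean zero. All other terms are nonnegative, and they vanish at $y=0$, $x^k=R_ku$, a point of norm less than $1/2$. So Assumption~\ref{as:loss} holds and $\min F=0$.

\textbf{Step 1: only the pieces of the true dataset act.} From now on $S$ is the observed dataset. Put $\eta_t=\eta_gK\eta_l/(2h)\le1$ and $\sigma_t=\Sigma_t/(2h)$. As long as the penalty has zero gradient, the clients run gradient steps on $\ell_0$ whose sizes sum to at most $1$ per round. The server update is then $w_{t+1}=w_t+\eta_t\,m_t\odot\bar v$. Here the \emph{velocity} $v^n$ is the average of client $n$'s negative minibatch gradients of $\ell_0$, and a bar denotes the average over clients. Local iterates of round $t$ have norm at most $\sigma_t+1$.

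We show by induction over rounds and local steps that every block stays in $V_S$, that the penalty has zero gradient, and that every other switch acts only through its piece indexed by $S$.

Consider a relay piece or a penalty piece indexed by $S'\ne S$. By Lemma~\ref{lem:code}(c), it is at most $\rho(\sigma_t+2)-\gamma_1^2\le0$ at any point of norm at most $\sigma_t+2$ with blocks in $V_S$. Therefore Lemma~\ref{lem:switch}(c) applies when the piece indexed by $S$ is present, and Lemma~\ref{lem:switch}(b) applies when it is absent. In particular, the penalty has zero gradient on every training sample.

The gradient of the decoder has norm at most $2\beta$. For small $\beta$, the signs of $v^n$ in the $y$ coordinates are therefore those of the mean of $\theta$ over $S_n$, and the mask there is $m_S$ in every round. Since $\Pi\theta(z)=0$, only the decoder moves $\Pi y$ during local steps. So within distance $2\beta$ of a local iterate we have $\|\Pi y-\sigma_te_S\|\le2\beta(\sigma_t+2)$. At such points the decoder piece indexed by any $S'$, divided by $\beta$, differs from
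\[
\sigma_t\ip{\hat e_{S'}}{e_S}-\nu
\]
by at most $3\beta(\sigma_t+2)$. We can thus fix $\beta$, independently of $S$ and of the run, so that:
\begin{itemize}
\item all decoder pieces are negative if $\sigma_t\le\nu/2$;
\item the piece indexed by $S$ is the largest if $\sigma_t\ge\nu/2$, because $\sigma_t\nu'>6\beta(\sigma_t+2)$;
\item the piece indexed by $S$ is positive if $\sigma_t\ge2$.
\end{itemize}
By Lemma~\ref{lem:switch}, the decoder adds $\delta^np_S$ to the velocity in block $0$. Here $0\le\delta^n\le\beta^2$, and $\delta^n>0$ if $\sigma_t\ge2$.

All local steps therefore keep the blocks in $V_S$. This space consists of the vectors that are constant on each of the three classes, so masked aggregation preserves it as well. The induction is complete.

\textbf{Step 2: the reduced dynamics.} Let $\lambda_k^n\in[0,1]$ be the factor of Lemma~\ref{lem:switch}(c) for relay $k$, averaged over the local steps of client $n$. Set $\lambda_1^n=0$ for light clients and $\lambda_{J+1}^n=0$. Let $f_k^n\in[0,\Gamma_k]$ be the average slope of drive $k$, and put
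\[
r_k^n=a\gamma_k\lambda_{k+1}^n,\qquad d_k^n=b\gamma_k\epsilon_k^n\lambda_k^n .
\]
The entries of $\sqrt D\,v^n$ are
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &\text{class }\circ&\text{class }+&\text{class }-\\\hline
\text{block }0&f_0^n-r_0^n+\delta^n&f_0^n+r_0^n-\delta^n&f_0^n+r_0^n-\delta^n\\[2pt]
\text{block }k\ge1&f_k^n-r_k^n&f_k^n+r_k^n-d_k^n&f_k^n+r_k^n+d_k^n
\end{array}
\end{equation}
In block $k$ they are at most $3\Gamma_k$ in absolute value. Let $U_k,P_k,Q_k$ be the inner products of the server's $x^k$ with $u,p_S,q_S$. If $X_\circ,X_+,X_-$ are the entries of $\sqrt D\,x^k$, then
\[
U_k=\tfrac12X_\circ+\tfrac14(X_++X_-),\qquad P_k=\tfrac12X_\circ-\tfrac14(X_++X_-),\qquad Q_k=\tfrac14(X_+-X_-).
\]

Let $\zeta_k^n$ be the value of the piece \eqref{eq:relay} at the server iterate. By orthogonality, only relay $k$ changes this piece during local steps, except that the decoder can increase it when $k=1$. The relay decreases it by at most $\|g\|^2\le3\gamma_{k-1}^2$ in total. So for a client that has the piece,
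\begin{equation}\label{eq:sat}
\zeta_k^n\ge6\gamma_{k-1}^2\quad\Longrightarrow\quad\lambda_k^n=1 .
\end{equation}
We call relay $k$ \emph{saturated} in a round if $\lambda_k^n=1$ for all such clients. For $k\ge2$, the factor $\lambda_k^n$ depends on $n$ only through $\zeta_k^n$ and $|\epsilon^n|$, and it is zero if $\zeta_k^n\le0$. For $k\ge1$, the slope $f_k^n$ does not depend on $n$.

We claim that in every round
\begin{equation}\label{eq:sym}
Q_k=0\quad\text{and}\quad\bar d_k=0\qquad(2\le k\le J).
\end{equation}
Suppose that these $Q_k$ vanish at the start of a round. Then for $k\ge2$ the factor $\lambda_k^n$ depends on $n$ only through $|\epsilon^n|$, which gives $\bar d_k=0$. Exchanging the clients with $\epsilon^n=1$ and those with $\epsilon^n=-1$ exchanges the columns $+$ and $-$ of \eqref{eq:table}. The two classes thus have the same mask and the same average, and $Q_k$ stays zero.

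Call $t$ \emph{early} if $\sigma_t<3J\Lambda$, and \emph{late} otherwise. In an early round, every local iterate has $\ip u{x^k}\le3\Gamma_k(3J\Lambda+1)\le R_k-\Gamma_k$, so all drives are in their linear range. Hence $f_k^n=\gamma_k$ for $k\ge1$, and $f_0^n$ is $\gamma_0$ times the number of flagged samples of client $n$. In particular $\bar f_0\ge\gamma_0/4$ is the same in all early rounds, and $\bar r_0\le a\bar f_0$.

\textbf{Step 3: the first displacement.} Consider an early round with $\sigma_t\ge2$. In block $0$, a light client has $f_0^n=r_0^n=0$, so $\delta^n>0$ decides its signs. A heavy client has $f_0^n\ge\gamma_0$, so all its entries are positive. The vote on class $\circ$ is therefore unanimous. On the other two classes the agreement is $|2N_+/N-1|<\bar\tau$, so the mask is at most $1/2$. Thus
\[
P_0(t+1)-P_0(t)\ge\frac{\eta_t}2\Big[\bar f_0-\bar r_0-\frac12(\bar f_0+\bar r_0)\Big]\ge\frac{\eta_t\bar f_0}5 .
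\]
In a round with $\sigma_t<2$, the change of $P_0$ is at least $-2\eta_t\bar f_0$, and the $\eta_t$ of these rounds sum to less than $3$. So for early $t$ with $\sigma_t\ge\Lambda$,
\[
P_0(t)\ge\frac{\bar f_0}5(\sigma_t-33)\ge\frac{\gamma_0\sigma_t}{40}=4a\gamma_0\sigma_t .
\]
Also $|Q_1|\le\frac32\gamma_1\sigma_t$, so $b\gamma_1|Q_1|\le2a^2\gamma_0^2\sigma_t$. For heavy clients this gives $\zeta_1^n\ge(2a^2\Lambda-1)\gamma_0^2\ge6\gamma_0^2$. By \eqref{eq:sat}, relay $1$ is saturated in every early round with $\sigma_t\ge\Lambda$.

\textbf{Step 4: amplification.} Fix $k\ge1$ and an early round. Class $\circ$ of block $k$ is unanimous. Let $\mu$ be the mask on class $+$, and bound the mask on class $-$ by $1$. We have $0\le\bar d_k\le0.9\gamma_k$. This follows from \eqref{eq:sym} if $k\ge2$, and from $N_+/N<3/4$ if $k=1$. Hence
\begin{equation}\label{eq:growth}
\frac{P_k(t+1)-P_k(t)}{\eta_t}\ge\frac{1-\mu}4(\gamma_k+\bar r_k-\bar d_k)-\bar r_k\ge\frac{1-\mu}{40}\gamma_k-\bar r_k .
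\end{equation}
Here $\bar r_k\le a\gamma_k$. Moreover $\bar r_k=0$ whenever $P_k\le0$: either $k=J$, or $\zeta_{k+1}^n\le0$ by \eqref{eq:sym}. So $P_k$ never falls below $-a\gamma_k$ during the early rounds.

Suppose that relay $k$ is saturated. Since $1+a<b$, the entry of client $n$ on class $+$ is negative if $\epsilon_k^n=1$ and positive otherwise. There are $N_+$ negative votes if $k=1$, and $\lfloor N/2\rfloor$ if $k\ge2$. In both cases $\mu\le1/2$, so the right side of \eqref{eq:growth} is at least $\gamma_k/80-a\gamma_k=a\gamma_k$.

Assume now that relay $k$ is saturated in all early rounds with $\sigma_t\ge k\Lambda$. The first such round has $\sigma_t<k\Lambda+1$. Therefore
\begin{equation}\label{eq:Pk}
P_k(t)\ge a\gamma_k(\sigma_t-k\Lambda-2)
\end{equation}
for all $t$ with $\sigma_t\ge k\Lambda$, up to and including the first late $t$. If $k<J$ and $t$ is early with $\sigma_t\ge(k+1)\Lambda$, then \eqref{eq:sym} and \eqref{eq:Pk} give
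\[
\zeta_{k+1}^n\ge\big(a^2(\Lambda-2)-1\big)\gamma_k^2\ge6\gamma_k^2,
\]
so relay $k+1$ is saturated. Step~3 starts the induction, and \eqref{eq:Pk} follows for every $k\le J$. At the first late $t$ we obtain $P_J\ge a\gamma_JJ\Lambda=8\kappa$.

\textbf{Step 5: the risk.} In block $J$ we have $r_J^n=0$ and $\bar d_J=0$ in every round, early or late. All three classes therefore have the same average entry $f_J\in[0,\gamma_J]$ in \eqref{eq:table}, and class $\circ$ has mask $1$ whenever $f_J>0$. So $P_J$ is nondecreasing. It is always nonnegative, and it is at least $8\kappa$ at all late iterates. Also, $U_J$ grows by at most $\eta_tf_J$ in a round, and $f_J=0$ once $U_J\ge R_J$. Thus $U_J\le3/100$ at early iterates, and $U_J\le1/5+\gamma_J$ always.

Let $\bar w$ be a convex combination of iterates. Suppose first that the late iterates have total weight at least $1/4$. Then $P_J\ge2\kappa$ at $\bar w$. By Lemma~\ref{lem:switch}(a), $\ell_1(\bar w;z)\ge\kappa^2/2$ for every $z$ outside the training set. A fresh sample is outside it with probability at least $0.99$, so $\Ex(\bar w)\ge\kappa^2/4$. As $J=O(\log s)$, this proves (ii).

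Otherwise $U_J\le1/10$ at $\bar w$, and the last drive gives
\[
\Ex(\bar w)\ge\frac{\psi_{\gamma_J}(1/10)}{2h}\ge\frac{\gamma_J}{40h}\ge\frac c{h\log s}.
\]
The two cases together prove (i).
\end{proof}

\subsection{Long Local Training}

The bound of Proposition~\ref{prop:main}(i) weakens as $h$ grows, which suggests training for longer between aggregations. But the client updates can then differ by $h/\sqrt s$. The mask can push the model this far out of a valley of the risk, even though every client has moved toward the valley floor.

\begin{proposition}[Cost of long rounds]\label{prop:long}
Fix $K$ and $\eta_l\le1$ with $h=K\eta_l\ge1$. There is a problem and an event of probability at least $\pi^2/5$ on which, for every schedule of server step sizes in $(0,2]$ and every $t$,
\[
\Ex(w_t)\ge c\pi\Big(\frac1{h\log s}+\min\Big\{\frac{h^2}s,\frac1{\log^2s}\Big\}\Big).
\]
\end{proposition}

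\begin{proof}
Start from the problem of Proposition~\ref{prop:main} with budget $2h$. On its event, the excess risk is always at least $c/(2h\log s)$. It is at least $c$ once $\Sigma_t/h\ge T_0$, for some $T_0\ge1$ of order $\log s$. We add losses on new coordinates, using an independent component of the sample. The mask acts coordinatewise, so the two parts evolve separately and their excess risks add. It suffices to show that, with probability at least $\pi/4$, the new part has excess risk at least $c\pi\min\{h^2/s,T_0^{-2}\}$ whenever $\Sigma_t/h<T_0$.

\textbf{The new part.} The number $\alpha=1-2^{-1/s}$ satisfies $1/2\le s\alpha\le\ln2$. Give each sample a type, equal to each of $1,\dots,s$ with probability $\alpha$, and to $0$ otherwise. Let $\xi_i$ be the indicator of type $i$. Put
\[
\omega_1=(1,\tfrac1{10},0,1),\qquad\omega_2=\big(s\alpha-\tfrac18,\ 1+\tfrac1{10}(s\alpha-\tfrac18),\ 1,\ \ast\big),\qquad\omega_3=(-\tfrac1{10},1,-1,0),
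\]
where $\ast$ is chosen so that $\omega_2\perp\omega_1$. The three vectors are mutually orthogonal, with $\|\omega_1\|\le3/2$ and $\|\omega_2\|\le2$. Let
\[
R=\frac1{4\sqrt s},\qquad\delta=\min\Big\{\frac h{8s},\frac R{12T_0}\Big\},\qquad W(x)=\ip{\omega_3}x+\frac\delta{160}.
\]
For each $i\in\{1,\dots,s\}$, add a separate copy of $\R^4$ with the loss
\[
-\frac{s\delta}h(\xi_i-\alpha)\ip{\omega_1}x+\psi_{\delta\|\omega_2\|/h}\Big(R-\frac{\ip{\omega_2}x}{\|\omega_2\|}\Big)+\psi_R\Big(\frac{W(x)}{\|\omega_3\|}\Big).
\]
The new part is convex and 1-smooth. A sample has at most one nonzero $\xi_i$, so each of the three terms, summed over the copies, is $\frac14$-Lipschitz. The first term has mean zero. The other two are nonnegative, and in each copy both vanish at a point of norm at most $2R$. The old part was $\frac14$-Lipschitz with a minimizer of norm below $1/2$, so the combined problem satisfies Assumption~\ref{as:loss}.

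\textbf{Good copies.} Fix a copy $i$, and let $B_n$ be the number of samples of type $i$ at client $n$. Call the copy \emph{good} if $\bar B\le3$ and the vote between clients with $B_n\ge1$ and clients with $B_n=0$ has agreement below $\bar\tau$. The second condition has probability $\pi$, and it implies $\bar B>1/4$. Given the set of clients with $B_n\ge1$, the mean of $\bar B$ is at most $2s\alpha<3/2$. By Markov's inequality, a copy is good with probability at least $\pi/2$. There are only $s$ copies, so with probability at least $\pi/4$ at least $\pi s/4$ of them are good.

\textbf{Dynamics.} We show by induction that in a good copy $W_t=W(x_t)$ lies in $[\delta/160,\delta]$, and $\|x_t\|\le8\delta\Sigma_t/h$, as long as $\Sigma_t/h<T_0$. Under these bounds the second term of the loss stays linear during the round, because $\delta(8T_0+4)\le R$. The third term stays quadratic, and each local step multiplies $W$ by $1-\eta_l$. So
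\[
\Delta_t^n=\delta(B_n-s\alpha)\omega_1+\delta\omega_2-\lambda W_t\omega_3,\qquad\lambda=\frac{1-(1-\eta_l)^K}{2.01}\in\Big[0.3,\frac1{2.01}\Big].
\]
This gives $\|\Delta_t\|\le8\delta$, which preserves the bound on $\|x_t\|$. The first three coordinates of $\Delta_t^n$ are
\[
\delta(B_n-\tfrac18)+\tfrac1{10}\lambda W_t,\qquad\delta+\tfrac\delta{10}(B_n-\tfrac18)-\lambda W_t,\qquad\delta+\lambda W_t .
\]
The second and third are positive for all clients. The first is positive if $B_n\ge1$ and negative otherwise. Their masks are therefore $(\mu,1,1)$, with the same $\mu\le1/2$ in every round. Thus
\[
W_{t+1}=W_t+\eta_g\lambda'(W^*-W_t),\qquad\lambda'=\lambda\big(2+\tfrac\mu{100}\big)\in[0.6,1],\qquad W^*=\frac{(1-\mu)(\bar B-\frac18)\delta}{10\lambda'}.
\]
We have $W_0=\delta/160\le W^*\le\delta/2$. Since $\eta_g\lambda'\le2$, the distance $|W_t-W^*|$ does not increase. Hence $W_{t+1}\in[W_0,2W^*-W_0]\subseteq[\delta/160,\delta]$, which closes the induction.

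Each good copy contributes at least $W_t^2/5\ge c\delta^2$ to the excess risk. The total is at least $c\pi s\delta^2$, and $s\delta^2$ is of order $\min\{h^2/s,T_0^{-2}\}$.
\end{proof}

To combine the bounds, consider GMA with full local batches and $\eta_l\le1$. Define its best worst-case risk by
\[
\mathcal R(K,\eta_l)=\inf_{0<\eta_g\le2,\ T\ge1}\ \sup\ \E\,\Ex(w_T),
\]
where the supremum is over all problems that satisfy Assumption~\ref{as:loss}, in all dimensions.

\begin{corollary}[Worst-case risk of GMA]\label{cor}
Let $h=K\eta_l$. For every $N$ allowed by Assumption~\ref{as:mask}, with constants depending only on $\tau$,
\[
\mathcal R(K,\eta_l)=
\begin{cases}
\Theta\big(1/(\max\{1,h\}\log s)\big)&\text{if }h\le s^{1/4},\\[2pt]
\Theta(h^2/s)&\text{if }s^{1/3}\le h\le\sqrt s/\log s.
\end{cases}
\]
Moreover, $\inf_{K,\eta_l}\mathcal R(K,\eta_l)$ is $\Omega(s^{-1/3}\log^{-2/3}s)$ and $O(s^{-1/3})$.
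\end{corollary}

\begin{proof}
For the upper bounds use Proposition~\ref{prop:upper}(b). If $h\le s^{1/4}$, take $T=\lceil\log s/(96h_-)\rceil$. The two terms are then at most $96/(h_+\log s)$ and $e^{12}s^{-1/8}/h_+$. If $h\ge s^{1/3}$, take $T=1$ to get $O(h^2/s)$. With $K=\lceil s^{1/3}\rceil$ and $\eta_l=1$, this is $O(s^{-1/3})$.

The lower bound in the first case is Proposition~\ref{prop:main} with budget $2h_+$. In the second case it is Proposition~\ref{prop:long}. For the infimum, the first case covers $h\le1$. For $h\ge1$ use Proposition~\ref{prop:long}, the bound $\log^{-2}s\ge cs^{-1/3}\log^{-2/3}s$, and
\[
\frac1{h\log s}+\frac{h^2}s\ge\Big(\frac1{h\log s}\Big)^{2/3}\Big(\frac{h^2}s\Big)^{1/3}=s^{-1/3}\log^{-2/3}s.\qedhere
\]
\end{proof}

These are worst-case statements. The losses are built for the purpose, their dimension is large, and the constants in the lower bounds are very small. The results therefore do not contradict the experiments of \citet{tenison}, or their convergence theorem, which concerns the training objective. They show that a guarantee for GMA that matches plain averaging needs assumptions beyond convexity, smoothness and identical client distributions.

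\section{Conclusion}

On smooth convex problems in high dimension, with fully participating i.i.d.\ clients, sign agreement can cause the overfitting that it is meant to prevent. With short rounds, the worst-case excess risk of GMA is $\Theta(1/\log s)$ for any number of clients that makes the mask nontrivial. With the best fixed round length, $\eta_l\le1$ and $\eta_g\le2$, it is $s^{-1/3}$ up to a factor $\log^{2/3}s$, which we have not removed. Changing the threshold or the shape of the mask within Assumption~\ref{as:mask} does not avoid the lower bounds. Our proofs do not cover partial participation, momentum, adaptive server optimizers or masks that use magnitudes. It remains open whether some mask of the last kind keeps the statistical benefit of collaboration.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:enc}}

Write $\phi_k=\phi(|2k/N-1|)$ for the mask when $k$ clients are positive and the others are negative. By Assumption~\ref{as:mask}, $\phi_{\lceil N/2\rceil}\le1/2<\phi_N$. So we can fix $k$ with $\lceil N/2\rceil<k\le N$ and $\phi_{k-1}\ne\phi_k$.

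\textbf{Base functions.} Let $q=(k-1)/N\in[1/2,1)$. Draw $g:Z\to\R$ with independent Gaussian values of variance $1$. Choose their common mean so that an average of $s$ of them is positive with probability $q$.

Fix $S\in\cS$ and two of its clients. Consider the event that exactly $k$ client means of $g$ are positive, including those of the two fixed clients. A mode of $\mathrm{Binomial}(N-2,q)$ is $\lfloor(N-1)q\rfloor=k-2$. The event therefore has probability at least $q^2/(N-1)\ge1/(4N)$.

Take $I=\lfloor4N\log(N^2|\cS|)\rfloor+1$ independent copies $g_1,\dots,g_I$. By a union bound, there is an outcome in which, for every $S$ and every pair of its clients, the event occurs for some $g_i$. We may also assume that all client means and all overall means are nonzero, since this holds almost surely. Fix such functions, and a number $G>Ns\max_{i,z}|g_i(z)|$.

\textbf{The map.} For every $i$ and every pair $\{z,z'\}\subset Z$, taken in a fixed order, give $\theta$ the three coordinates
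\[
g_i+G(\mathbf 1_z-\mathbf 1_{z'}),\qquad g_i-G(\mathbf 1_z-\mathbf 1_{z'}),\qquad g_i .
\]
Then $D_0=3I\binom{2M}2$ is polynomial in $Ns$. Let $\Pi$ project each triple onto the line through $(1,1,-2)$. Then $\Pi\theta=0$, and no client mean has a zero coordinate.

\textbf{The support.} Fix $S$, and let $\bar g_i$ be the mean of $g_i$ over all its samples. Let $t_i$ be the inner product of $(1,1,-2)$ with the triple of $m_S\odot\theta_S$ indexed by $i$ and $\{z,z'\}$. There are three cases.
\begin{itemize}
\item The points $z,z'$ belong to the same client, or neither belongs to a client. Then the three coordinates have the same client means, so $t_i=0$ for every $i$.
\item They belong to different clients. Choose $i$ such that exactly $k$ client means are positive, including these two. Each perturbation turns exactly one of the two negative and leaves the overall mean unchanged. So $t_i=2(\phi_{k-1}-\phi_k)\bar g_i\ne0$.
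\item Exactly one of them belongs to a client. Choose $i$ such that exactly $k$ client means are positive, including this one. One perturbation changes no sign, and the other turns this client negative. So $t_i=(\phi_{k-1}-\phi_k)\big(\bar g_i-G/(Ns)\big)\ne0$.
\end{itemize}
The pairs $\{z,z'\}$ that occur in the support of $e_S$ thus form a complete multipartite graph on $Z$. Its parts are $S_1,\dots,S_N$ and the set of unused points, which is the only part with more than $s$ elements. So the support of $e_S$ is nonempty and determines $S$. \qed

\end{document}
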